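# Decision Procedures for Fixed Domains: S⁺ Clauses and Guarded Clauses with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution and superposition decide many classes of first-order clauses. These procedures answer questions about arbitrary models. They do not decide whether a conjecture holds in all models generated by the given signature, or in the minimal model.

We show that satisfiability over a fixed domain, in the presence of existentially quantified variables, is decidable in elementary time for two such classes: the equality-free class S⁺ and the guarded clauses with equality. For satisfiable Horn sets from either class, we show that the entire first-order theory of the minimal model is decidable. Queries to this model may use equality, all function symbols and any quantifier prefix.

## 1 Introduction

A clause set $N$ over a signature $\Sigma$ can be read in three ways. Under the standard semantics, $N\models\Phi$ says that $\Phi$ is true in every model of $N$. Under the *fixed domain* semantics, $N\models_\Sigma\Phi$ says that $\Phi$ is true in every model whose elements are all denoted by ground terms over $\Sigma$. For a satisfiable Horn set, $N\models_{Ind}\Phi$ says that $\Phi$ is true in the *minimal model* $\mathcal I_N$.

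As an example, consider a ledger with an initial record $e$, in which two records $x,y$ can be merged into a record $m(x,y)$. Let $V(x)$ mean that $x$ is valid and $A(x,y)$ that $x$ authorises $y$. One of two valid records authorises their merge, and authorised records are valid:

$$\to V(e),\qquad V(x),V(y)\to A(x,m(x,y)),\,A(y,m(x,y)),\qquad A(x,y)\to V(y).$$

The conjecture $\forall u.\,(u\approx e\vee\exists x.\,A(x,u))$ fails for $\models$, because a model may contain records that were never built. It holds for $\models_{\{e,m\}}$. If we drop the second alternative of the middle clause, the set becomes Horn. Its minimal model then also satisfies $\forall x\exists z.\,(A(x,z)\wedge\forall y.\,(A(y,z)\to y\approx x))$, which some models over $\{e,m\}$ refute.

Horbach and Weidenbach [2010] developed a superposition calculus for $\models_\Sigma$. It keeps the existential variables of a negated conjecture in constraints, and a refutation may need infinitely many empty clauses. They closed with the hope that the decidability results obtained by saturation for $\models$ would carry over to the other two semantics. One class they name is the guarded fragment with equality. For its Horn part, they observe that existentially quantified conjunctions of atoms can be decided in $\mathcal I_N$.

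We realise this hope for the guarded clauses with equality [Ganzinger and de Nivelle 1999] and for the class S⁺ [Fermüller et al. 1993]. The latter contains the ledger example, all equality-free one-variable clauses, the Skolemised Ackermann and Gödel classes without equality, and the clause form of set constraints.

**Theorem A.** *It is decidable in elementary time whether a finite set of constrained clauses has a Herbrand model over $\Sigma$, provided that the set is of class S⁺ or guarded (Definition 2.2).*

**Theorem B.** *Given a finite satisfiable Horn clause set $N$ that lies in S⁺ or is guarded, and an arbitrary first-order sentence $\Phi$ with equality over its signature, it is decidable whether $N\models_{Ind}\Phi$.*

Theorem A extends the decidability of negative set constraints, which concerns unary predicates, to predicates of any arity. Theorem B extends the decidability of term algebras with regular predicates. It also removes, for these classes, the restriction to $\forall^*\exists^*$ conjectures.

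In both classes, a non-ground compound term contains all variables of its clause. Section 3 uses this to organise the small sets of ground terms into a forest. Building an interpretation along this forest is a run of a monotone counter system, which yields Theorem A (Section 4). For Horn sets the run is deterministic, and we can eliminate quantifiers (Section 5). Earlier work is discussed in Section 6.

## 2 Preliminaries

### Terms and Clauses

A signature $\Sigma$ is a finite set of function symbols that contains a constant. There are also finitely many predicate symbols, of any arity including $0$. The set of ground terms is $\mathcal T(\Sigma)$. We write $h(t)$ for the height of a term and $h(X)$ for the greatest height in a finite set $X$, with $h(\emptyset)=-1$. Clauses are written $\Gamma\to\Delta$, with antecedent $\Gamma$ and succedent $\Delta$.

### Constrained Clauses and Their Models

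A *Herbrand interpretation* over $\Sigma$ is a structure in which every element is denoted by a ground term. It is *free* if distinct ground terms denote distinct elements. The minimal model $\mathcal I_N$ of a satisfiable Horn set is the Herbrand interpretation whose true ground atoms and equations are those entailed by $N$.

Fix existential variables $u_1,\dots,u_n$. A *constrained clause* $\alpha\,\|\,C$ consists of a constraint $\alpha=(u_1\approx t_1,\dots,u_n\approx t_n)$ and a clause $C$, where no $u_i$ occurs in $C$ or in any $t_j$. A set of constrained clauses stands for the sentence $\exists\vec u.\bigwedge\forall\vec x.(\alpha\to C)$. Thus $N\models_\Sigma\forall\vec u\exists\vec x.\,\Psi$, with $\Psi$ quantifier-free, holds iff $N$ together with the constrained clauses for $\neg\Psi$ has no Herbrand model over $\Sigma$.

### Clause Classes

**Definition 2.1.** A clause belongs to *S⁺* if

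1. it contains no equation,
2. each of its terms and subterms that is neither ground nor a variable contains all variables of the clause, and
3. each of its atoms contains at most one variable or all variables of the clause.

A clause, possibly with equations, is *guarded* if

1. each of its terms is a variable, a constant, or a function symbol applied to variables and constants among which all variables of the clause occur, and
2. it has at most one variable, or its antecedent contains a *guard*: a predicative atom whose arguments are variables and constants and include all variables of the clause.

**Definition 2.2.** A set of constrained clauses is *of class S⁺* if each clausal part is free of equations and either belongs to S⁺ or has only variables that occur in its constraint.

It is *guarded* if each constraint has the form $u_1\approx x_1,\dots,u_n\approx x_n$ with distinct variables $x_i$, and replacing each $x_i$ by $u_i$, read as a constant, turns the clausal part into a guarded or a ground clause.

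So Theorem A decides $N\models_\Sigma\Phi$ for all universal conjectures $\Phi$ (equality-free in the case of S⁺). It also decides those $\forall^*\exists^*$ conjectures whose negation stays in the class. The ledger conjecture becomes $u\approx e\,\|\,\Box$ and $u\approx y\,\|\,A(x,y)\to$.

## 3 Colourings of the Herbrand Universe

This section does not mention clauses. We fix a finite subterm-closed set $S\subseteq\mathcal T(\Sigma)$ containing all constants, a number $d\ge1$, and a number $w\ge1$ that bounds all arities.

### 3.1 Cells

Terms in $S$ are *small*, and all other ground terms are *large*. A *block* is a set of at most $w$ large terms. A *tuple* is an enumeration of a block without repetitions.

**Definition 3.1 (Cells).** A *pattern* over $x_1,\dots,x_m$, where $0\le m\le w$, is a term in these variables that is neither small nor a variable, and in which every subterm that is neither small nor a variable contains all of $x_1,\dots,x_m$. Its *depth* is its height when small subterms count as leaves. Let $P_m$ be the finite set of patterns of depth at most $d$. For a block $X$ enumerated by $\vec a$, put

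$$\mathrm{top}(X)=\{p(\vec a)\mid p\in P_{|X|}\},\qquad \mathrm{cell}(X)=X\cup\mathrm{top}(X).$$

A block $Y$ is *built on* $X$, written $X\lhd Y$, if $Y\subseteq\mathrm{cell}(X)$ and $Y$ meets $\mathrm{top}(X)$. A block is *derived* if it is built on some block. It is *primitive* if it is non-empty and not derived.

Every singleton $\{a\}$ is derived, since it is built on the set of large arguments of $a$. The following facts follow by induction on patterns.

- **(P1)** For a tuple $\vec a$, every pattern instance $p(\vec a)$ is large and higher than all $a_i$. Substituting $\vec a$ is injective on small terms, variables and patterns of any depth. In particular, $X\lhd Y$ implies $h(X)<h(Y)$.
- **(P2)** Let $p\in P_m$, let $\vec s$ be any sequence of $m$ ground terms, and let $X$ be the set of large terms in $\vec s$. Then $p(\vec s)$ is small or lies in $\mathrm{top}(X)$.
- **(P3)** Let $\vec q$ be a sequence of variables and patterns over $\vec z$ that contains a pattern. If $p$ is a pattern over $|\vec q|$ variables, then $p(\vec q)$ is a pattern over $\vec z$, of at least the depth of $p$.

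**Example 3.2.** Let $\Sigma=\{e,m\}$, $S=\{e\}$, $d=1$ and $w=2$. Let $a,b$ be distinct large terms of equal height. Then $\mathrm{top}(\{a,b\})=\{m(a,b),m(b,a)\}$. The block $\{a,m(a,b)\}$ is built on $\{a,b\}$, whereas $\{m(a,a),m(b,b)\}$ is primitive. ◇

**Lemma 3.3 (Nesting).** *Let $Y$ be a derived block.*

1. *The blocks $X\lhd Y$ are linearly ordered by $\lhd$. We call the lowest the* origin *and the highest the* parent *of $Y$.*
2. *A block $X\lhd Y$ differs from the origin of $Y$ iff $X$ has a parent $Z$ and $Z\lhd Y$.*
3. *If $\vec a$ enumerates $X\lhd Y$ and $\vec q(\vec a)$ enumerates $Y$, then it depends only on $\vec q$ whether $X$ is the parent of $Y$.*

*Proof.* (1) Let $y$ be a highest member of $Y$, and let $X\lhd Y$. Then $y\in\mathrm{top}(X)$. A large subterm of $y$ either lies in $\mathrm{top}(X)$ and is higher than $h(X)$, or is a subterm of a member of $X$. All variables occur in the pattern of $y$. Hence $X$ consists of exactly those large terms of height at most $h(X)$ that are arguments of a subterm of $y$ of height above $h(X)$. So $X$ is determined by $y$ and $h(X)$.

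Now let also $X'\lhd Y$, with $h(X)<h(X')$. A member of $X'$ that is higher than $h(X)$ lies in $\mathrm{top}(X)$, and there is such a member. Any other member of $X'$ is an argument of a subterm of $y$ higher than $h(X')$, so it lies in $X$. Thus $X\lhd X'$.

(2) If $Z\lhd Y$, then $X$ is not the lowest such block. Conversely, let $X_0\ne X$ be the origin. Then $X_0\lhd X$, so $X$ has a parent $Z$, and $Z=X_0$ or $X_0\lhd Z$. Only the second case needs an argument.

By (P3), each member of $Y$ lies in $Z$ or is an instance $p(\vec z)$ of a pattern at an enumeration $\vec z$ of $Z$. At least one member is of the second kind. Such a member is higher than $h(X_0)$, so it lies in $\mathrm{top}(X_0)$. Write $\vec z=\vec r(\vec a_0)$, where $\vec a_0$ enumerates $X_0$. By (P1) and (P3), $p(\vec r)$ has depth at most $d$, and then so has $p$. Hence $Z\lhd Y$.

(3) By (1), $X$ is not the parent iff $X\lhd X'\lhd Y$ for some $X'$. By (P1) and (P3), this is a statement about patterns only. ∎

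### 3.2 Rule Sets and Stages

A *colouring* assigns one of finitely many colours to every tuple. To colour a block means to colour all its enumerations.

**Definition 3.4 (Views and Situations).** A block $X$ *sees* $\emptyset$, $X$, the singletons $\{a\}$ with $a\in X$, and all blocks built on $X$. The *view* of a tuple $\vec a$ lists the colours of all enumerations of the blocks that its block sees. Each enumeration is named by the variables and patterns that produce it from $\vec a$.

The *situation* of $\vec a$ is

- empty, if $\vec a$ is the empty tuple;
- the list of colours of the empty tuple and of $a_1,\dots,a_m$, if $\vec a$ is primitive;
- the pair $(V,\vec q)$, if $\vec a=\vec q(\vec z)$ is derived, $\vec z$ enumerates the parent, and $V$ is the view of $\vec z$.

A view *extends* a situation if the two agree on every tuple that both name.

There are finitely many views and situations. A *rule set* $R$ is a set of pairs of a situation and a view extending it, closed under permutations of the variables. A colouring *obeys* $R$ if the situation and view of every tuple form a pair in $R$. The rule set is *deterministic* if it permits at most one view in each situation.

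We construct colourings by *opening* one block after another. A term is *present* if it lies in $\mathrm{top}(X)$ for an open block $X$. The empty block is *ready* from the start. A derived block is ready once its parent is open, and a primitive block is ready once its members are present. A *step* opens a ready block that is not yet open, choosing a view that $R$ permits in its situation. This colours all blocks that the block sees. A *stage* is the result of finitely many steps.

**Lemma 3.5.** *Consider a step that opens $X$.*

1. *The blocks seen by $X$ that are already coloured are all named in its situation. So steps never conflict.*
2. *The terms that become present are those of $\mathrm{top}(X)\setminus\mathrm{top}(Z)$ if $X$ has a parent $Z$, and those of $\mathrm{top}(X)$ otherwise.*
3. *A block whose last missing members become present in this step is derived iff it is contained in $\mathrm{cell}(X)$.*

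*Proof.* By induction on the number of steps and Lemma 3.3(1), the members of a ready block are present, and every block on which it is built is open. It follows that a derived block is coloured iff its origin is open. A primitive block is seen only by itself.

Let $X\lhd Y$. Then $Y$ is already coloured iff its origin is not $X$. By Lemma 3.3(2), this holds iff $X$ has a parent $Z$ with $Z\lhd Y$. The parent, if there is one, also sees $X$, $\emptyset$ and the singletons in $X$. This proves (1), and the case $|Y|=1$ gives (2).

For (3), let $Y$ be derived, with origin $X_0$. If $X_0$ has a parent $Z$, then $Y$ has a member in $\mathrm{top}(X_0)\setminus\mathrm{top}(Z)$, since otherwise $Z\lhd Y$. So by (2), the last missing members of $Y$ become present exactly when $X_0$ is opened. If that is the present step, then $Y\subseteq\mathrm{cell}(X)$. Conversely, a block within $\mathrm{cell}(X)$ that contains a newly present term is built on $X$. ∎

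Call $R$ *non-blocking* if, at every stage, it permits a view for every ready block that is not yet open. A block is ready as soon as all lower blocks are open, and there are finitely many blocks of each height. So if $R$ is non-blocking, every stage extends to a colouring that obeys $R$. Conversely, every colouring that obeys $R$ is reached by opening the blocks in order of height. A deterministic non-blocking rule set is obeyed by exactly one colouring.

### 3.3 Deciding Existential Sentences

For a colouring $\chi$, let $\mathcal T_\chi$ be the free term algebra over $\Sigma$, expanded by the predicates "$\vec s$ is a tuple of colour $c$".

**Example 3.6.** Over $\{a,f\}$, the clauses $P(f(x,y))\to$, $\;Q(a)\to$, $\;Q(f(x,y))\to P(x)$ and $Q(f(x,y))\to P(y)$ leave $f(a,a)$ as the only possible member of $Q$. So they are consistent with $\exists u,v.\,Q(u)\wedge Q(v)\wedge A(u,v)\wedge\neg A(v,u)$, but not over the fixed domain. We therefore have to track how many terms of each kind can be produced. ◇

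**Theorem 3.7 (Existential Sentences).** *Given a non-blocking rule set $R$ and an existential sentence $\varphi$, it is decidable in elementary time whether $\mathcal T_\chi\models\varphi$ for some $\chi$ that obeys $R$.*

*Proof.* Name every subterm in $\varphi$ by a variable, and guess which variables are equal and which denote which small terms. It remains to decide whether there are distinct large terms $z_1,\dots,z_k$ that satisfy a list of *facts*. A fact says that a tuple $\vec z'$ of these terms has a given colour, or that $z_i=p(\vec z')$ for a pattern $p$ of depth $1$. We include a colour fact for each $z_i$.

Let a step also place *marks* $1,\dots,k$ on terms that become present. Each mark is used at most once, and each term gets at most one mark. Views and situations now record the marks in the cell concerned. A fact about $\vec z'$ can be *checked* from the marked view when the block carrying the corresponding marks is opened. As $R$ is non-blocking, the answer is positive iff all facts have been checked at some marked stage.

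*Counters.* We describe a marked stage by

- the number $n_c$ of present terms of each marked colour $c$,
- the number of ready unopened blocks in each marked situation, up to permutation,
- for each mark, the value $1$ if it is unused and $0$ otherwise, and
- for each fact, the number of times it has been checked.

A *move* is a marked situation together with a permitted marked view. It is possible iff the counters of its situation and of the marks it places are positive, and it decrements these counters. By Lemmas 3.3(3) and 3.5(2), it increases the counters $n_c$, the counters of derived situations and the fact counters by amounts that depend only on the move.

By Lemma 3.5(3), the primitive blocks that become ready when $X$ is opened are the blocks $Y_1\cup Y_2$, where $Y_1\subseteq\mathrm{cell}(X)$ contains a newly present term and $Y_2$ is a non-empty set of present terms outside $\mathrm{cell}(X)$. So the counter of each primitive situation increases by a sum of products

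$$\prod_c\binom{\max(n_c-k_c,\,0)}{j_c},\qquad j_c\le w .$$

Here $k_c$ counts the previously present terms of marked colour $c$ in $\mathrm{cell}(X)$. The numbers $k_c$ and $j_c$ depend only on the move. Thus the moves are monotone partial maps on counter vectors, and sequences of moves correspond to marked stages. The *goal* is to make all fact counters positive.

*A length bound.* We adapt the argument of Rackoff [1978]. Allow the entry $\omega$, with $\omega\pm n=\omega$, $0\cdot\omega=0$, $\binom\omega0=1$ and $\binom\omega j=\omega$ for $j\ge1$. Let $\kappa$ be $w$ plus the largest size of a cell. Say that $v'$ *$K$-approximates* $v$ if it agrees with $v$ on the finite entries of $v$ and is at least $K$ elsewhere.

Suppose this holds with $K\ge2\kappa$. Then a move possible at $v$ is possible at $v'$, and the result at $v'$ $(K-\kappa)$-approximates the result at $v$. Indeed, a product that is finite at $v$ has the same value at $v'$. A product that is infinite at $v$ is at least $K-\kappa$ at $v'$, because $\binom nj\ge n-j+1$ for $1\le j\le n$.

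Let $\ell_i$ be the supremum of the distances to the goal, over all vectors that have at most $i$ finite entries and can reach the goal. Then $\ell_0=0$. Put $K=\kappa(\ell_{i-1}+1)$, and take a shortest sequence to the goal from a vector with $i$ finite entries. It repeats no vector. So within $K^i$ moves it reaches either the goal or a vector $v'$ in which one of these $i$ entries is at least $K$.

In the second case, replace that entry by $\omega$. By monotonicity the goal stays reachable, now within $\ell_{i-1}$ moves. By the approximation property, the same moves lead from $v'$ to the goal. Hence

$$\ell_i\le\big(\kappa(\ell_{i-1}+1)\big)^i+\ell_{i-1}.$$

The numbers of counters and moves are elementary in the input, and so is this bound. We try all sequences of moves up to that length. ∎

## 4 Fixed Domain Satisfiability

In both parts of this section, an *$m$-instance* of a clause is obtained by replacing its variables by small terms and variables from $x_1,\dots,x_m$, such that every $x_i$ is used.

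### 4.1 The Class S⁺

Let $N\subseteq\mathrm S^+$ be finite. Let $S$ consist of the constants and the ground subterms of $N$. Let $d$ bound the height of its terms, and let $w$ also bound the number of variables in a clause.

We identify a free Herbrand interpretation with a colouring. The colour of $\vec a$ is the set of atoms true at $\vec a$ whose arguments lie in $S\cup\{x_1,\dots,x_m\}$ and include every $x_i$. A view of length $m$ then amounts to a subset of the following set $At_m$. It consists of the atoms with arguments in $S\cup\{x_1,\dots,x_m\}\cup P_m$ whose non-small arguments form the empty set, a singleton, the set of all $x_i$, or a set containing a pattern. We only use views of this form. Any colouring with such views is a free Herbrand interpretation.

By Definition 2.1, all atoms of an $m$-instance of a clause in $N$ lie in $At_m$. Call a view *valid* if it satisfies all these instances. Every ground instance of a clause is an $m$-instance evaluated at a tuple. So an interpretation is a model of $N$ iff all its views are valid.

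**Proposition 4.1.** *Given a finite set $N\subseteq\mathrm S^+$ and an existential sentence $\varphi$, possibly with equations, it is decidable in elementary time whether $N\cup\{\varphi\}$ has a free Herbrand model.*

*Proof.* Call a set $\Theta$ of valid views *closed* if it is invariant under permutations and satisfies the following conditions.

1. It contains a view of length $0$, and all its views give the empty tuple the same colour.
2. Every situation $(V,\vec q)$ with $V\in\Theta$ is extended by a view in $\Theta$.
3. For any $m\le w$ singleton colours occurring in views of $\Theta$, some view in $\Theta$ gives these colours to $x_1,\dots,x_m$.

Let $R_\Theta$ permit every view from $\Theta$ in every situation that it extends. If $\Theta$ is closed, then $R_\Theta$ is non-blocking, and every colouring that obeys it is a model of $N$.

Conversely, let $\mathcal M$ be a free Herbrand model of $N$. Let $\Theta$ consist of the sets $\{B\in At_m\mid\mathcal M\models B(\vec s)\}$, where $\vec s$ ranges over sequences of at most $w$ large terms, *with repetitions allowed*. These views are valid. Condition 1 is clear. Condition 2 is witnessed by the sequence $\vec q(\vec s)$. Condition 3 holds because each singleton colour in $\Theta$ is the colour of a large term in $\mathcal M$. Finally, $\mathcal M$ obeys $R_\Theta$.

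Each predicative atom of $\varphi$ is a quantifier-free formula in the colour predicates. So it suffices to apply Theorem 3.7 to every closed $\Theta$. ∎

**Theorem 4.2 (Fixed Domains, S⁺).** *Satisfiability over $\Sigma$ of finite constrained clause sets of class S⁺ is decidable in elementary time.*

*Proof.* Free models suffice. Given any Herbrand model, take the free interpretation with the same true ground predicative atoms, and choose terms denoting the values of $\vec u$. A ground constraint that is true in the free interpretation is true in the given model, and the clausal parts contain no equations.

In a free interpretation with given $\vec u$, a constraint $\alpha$ has at most one solution for its variables $\vec z$. Its unsolvability is expressed by an existential formula $\nu_\alpha(\vec u)$: some position carries the wrong symbol, or two occurrences of a variable are matched with different terms.

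If all variables of $C$ occur in $\alpha$, replace $\alpha\,\|\,C$ by the condition $\nu_\alpha\vee\exists\vec z.(\alpha\wedge C)$. Otherwise $C\in\mathrm S^+$. Take a fresh nullary predicate $E$, and a fresh unary predicate $E_z$ for each variable $z$ common to $\alpha$ and $C$. Add $E$ and all $E_z(z)$ to the antecedent of $C$, which stays in S⁺. Replace $\alpha\,\|\,C$ by this clause and the condition

$$\nu_\alpha\vee\exists\vec z.\Big(\alpha\wedge E\wedge\bigwedge_z E_z(z)\Big).$$

Every free model of the new clauses and conditions is a model of the old set. For the converse, let $E$ say that $\alpha$ is solvable, and let $E_z$ contain just the value of $z$ in the solution. The conjunction of all conditions, closed under $\exists\vec u$, is an existential sentence. Proposition 4.1 applies. ∎

### 4.2 Guarded Clauses with Equality

Read the existential variables as new constants. Ground clauses are made guarded by naming their compound subterms with further new constants. So we are given a guarded set $N$ over $\Sigma'=\Sigma\cup\{c_1,\dots,c_r\}$, and we look for a model generated by $\Sigma$.

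We guess which constants are equal and identify them, keeping a constant of $\Sigma$ where possible. It then suffices to consider *separated* models, in which distinct constants have distinct values. We also guess the numbering of the $c_j$. The *level* of a term is the largest $j$ such that $c_j$ occurs in it, or $0$ if there is none.

We apply Section 3 to $\Sigma'$, with $S$ the set of constants and $d=1$. Then each block is built on at most one block.

A *diagram* of length $m$ consists of an equivalence relation on $S\cup\{x_1,\dots,x_m\}\cup P_m$, under which the constants and variables are pairwise inequivalent, and an interpretation of the predicates on the classes. Its *base* is the restriction of the predicates to the constants and variables. It is *valid* if it satisfies all $m$-instances of clauses in $N$. In a separated model of $N$, any $m\le w$ distinct elements that are not values of constants realise a valid diagram.

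The *representative* of a class is its constant or variable, if it has one. Otherwise it is a pattern of least level in the class, with ties broken by a fixed order.

A set $\Delta$ of valid diagrams is *closed* if it satisfies two conditions.

1. It contains exactly one diagram $D_0$ of length $0$, and all its members agree with $D_0$ on $S$.
2. For each $D\in\Delta$ and each sequence $\vec q$ of at most $w$ distinct non-constant representatives of $D$, the restriction of $D$ to $S$ and $\vec q$ is the base of a member of $\Delta$.

From a closed $\Delta$ we define a rule set $R_\Delta$. The colour of a large term records its level and whether it is an *element*, an *alias* of some constant, or *void*. A block may be *live*. Its colours then record one distinguished enumeration and a diagram from $\Delta$. A block of elements that is not live is *idle*. Opening a block $X$ follows these rules.

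- **(G1)** The empty block is live, with diagram $D_0$. Primitive blocks are not live.
- **(G2)** Let $X$ be live, with enumeration $\vec a$ and diagram $D$. A term $p(\vec a)\in\mathrm{top}(X)$ is an element if $p$ is a representative, an alias of $c$ if $p$ is equivalent to the constant $c$, and void otherwise. A block built on $X$ is live iff it consists of elements. It is then enumerated as $\vec q(\vec a)$, with $\vec q$ in a fixed order. Its diagram is any member of $\Delta$ whose base is the restriction of $D$ to $S$ and $\vec q$.
- **(G3)** Let $X$ be idle. Each term in $\mathrm{top}(X)$ is either an alias of any constant, or an element whose singleton is live with any diagram of length $1$ from $\Delta$. No other block built on $X$ is live.
- **(G4)** Otherwise all terms in $\mathrm{top}(X)$ are void, and no block built on $X$ is live.

This rule set is non-blocking. A colouring $\chi$ that obeys it defines a structure $\mathcal M_\chi$, whose domain consists of the constants and the elements. Let $\vec s$ lie in the domain, and let $X$ be the set of large terms in $\vec s$.

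- If $X$ is live, a function symbol $f$ maps $\vec s$ to the representative that the diagram of $X$ assigns to $f(\vec s)$.
- If $X$ is idle, $f$ maps $\vec s$ to the term $f(\vec s)$ if that is an element, and otherwise to the constant of which it is an alias.
- A predicate holds of $\vec s$ iff $X$ is live and its diagram says so.

Every member of the domain, read as a term, denotes itself.

**Lemma 4.3.** *$\mathcal M_\chi$ is a model of $N$.*

*Proof.* We show by induction on height that each live block $X$ realises its diagram $D$. The equations are right by definition. Consider a predicative atom whose arguments are constants and elements of $\mathrm{cell}(X)$, and let $Y$ be its set of large arguments.

If $Y$ meets $\mathrm{top}(X)$, the atom agrees with $D$ by (G2). If $Y=X$ or $Y=\emptyset$, it agrees with $D$ by definition and by closedness. Otherwise $\emptyset\ne Y\subsetneq X$, so $|X|\ge2$. Then $X$ was made live by (G2) from a live parent. The base of $D$ is a restriction of the parent's diagram, and the induction hypothesis applies.

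Now take a clause and values for its variables, and let $X$ be the set of large values. If $X$ is live, the instance holds because the diagram of $X$ is valid. Otherwise $|X|\ge2$, so the clause has a guard. The large arguments of the guard are exactly $X$, so the guard is false. ∎

**Theorem 4.4 (Fixed Domains, Guarded).** *Satisfiability over $\Sigma$ of finite guarded constrained clause sets is decidable in elementary time.*

*Proof.* We claim that $N$ has a separated model generated by $\Sigma$ iff, for some numbering of the $c_j$ and some closed $\Delta$, a colouring that obeys $R_\Delta$ satisfies

$$(*)\qquad\text{for each } j\text{, some term of level below } j\text{ is an alias of } c_j .$$

Since $(*)$ is an existential sentence, Theorem 3.7 then finishes the proof.

Assume $(*)$. An alias of $c_j$ denotes $c_j$ in $\mathcal M_\chi$. By induction on $j$, each $c_j$ is denoted by a term over $\Sigma$. So $\mathcal M_\chi$ is generated by $\Sigma$, and it is a model by Lemma 4.3.

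Conversely, let $\mathcal M$ be a separated model generated by $\Sigma$. Choose a smallest $\Sigma$-term $t_j$ denoting $c_j$, and number the $c_j$ by increasing size of $t_j$. Then no proper subterm of $t_j$ denotes a $c_k$ with $k\ge j$. The diagrams realised in $\mathcal M$ form a closed set $\Delta$.

Let $\eta(t)$ be the value of the term $t$ in $\mathcal M$. We resolve the choices of $R_\Delta$ so that $\eta$ maps every live tuple to a tuple realising the same diagram. In (G2), choose the diagram of the image. In (G3), make a term $t$ an alias of $c$ if $\eta(t)$ is the value of $c$. Otherwise make it an element, with the diagram of $\eta(t)$. On the domain of $\mathcal M_\chi$, the map $\eta$ then commutes with all function symbols, and it maps no element to the value of a constant.

By induction, each proper subterm of $t_j$ denotes in $\mathcal M_\chi$ a member of the domain of level below $j$. Indeed, the value of $f$ at $\vec s$ is one of the $s_i$, an element of at most the level of $f(\vec s)$, or a constant. That constant is also the value of the subterm in $\mathcal M$, so it is not a $c_k$ with $k\ge j$.

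The term $t_j$ is not a constant, because $\mathcal M$ is separated. Apply its root symbol to the values of its arguments in $\mathcal M_\chi$. This gives a term of level below $j$ whose value is mapped by $\eta$ to the value of $c_j$. That term is therefore an alias of $c_j$. ∎

Theorems 4.2 and 4.4 together are Theorem A. Without existential variables, they also decide ordinary satisfiability for the two classes. We use this below to compute ground consequences.

## 5 Minimal Model Validity

We first eliminate quantifiers for deterministic rule sets. Then we show that the minimal models in question are described by such rule sets.

### 5.1 Quantifier Elimination

Let $\chi$ be the colouring that obeys a deterministic non-blocking rule set. Expand $\mathcal T_\chi$ by *selectors*: $\mathrm{sel}_i(t)$ is the $i$-th argument of $t$ if there is one, and $t$ otherwise. A *selector term* of depth $k$ applies $k$ selectors to a variable. Selectors have existential definitions, so the existential theory of the expansion is decidable by Theorem 3.7.

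Call a subset of $\mathcal T(\Sigma)^k$ *algebraic* if it is a finite union of solution sets of finite systems of term equations in $k$ unknowns. The next lemma is a standard consequence of unification; see Lassez et al. [1988].

**Lemma 5.1.** *The intersection of any family of algebraic subsets of $\mathcal T(\Sigma)^k$ is the intersection of a finite subfamily.*

*Proof.* The *dimension* of a solvable system is the number of unknowns left unbound by an idempotent most general unifier. Adding equations that remove a solution makes the system unsolvable or lowers its dimension.

We prove the claim within the solution set $L$ of a system, by induction on the dimension. If all members of the family contain $L$, there is nothing to show. Otherwise some member cuts $L$ down to a finite union of solution sets of lower dimension, and the induction hypothesis applies to each of them. The empty system gives the lemma. ∎

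**Lemma 5.2 (Witness Terms).** *For every quantifier-free formula $\varphi(\vec x,y)$ there are finitely many terms $t_1(\vec x),\dots,t_k(\vec x)$, built from $\Sigma$ and selectors, such that*

$$\mathcal T_\chi\models\forall\vec x\,\forall y.\,\Big(\varphi(\vec x,y)\to\bigvee_i\varphi(\vec x,t_i(\vec x))\Big).$$

*Proof.* After naming subterms and unfolding selectors, $\varphi(\vec x,y)$ becomes a finite disjunction of existentially quantified formulas $\psi$ of a simple form. Each $\psi$ is a conjunction of *flat equations* $v\approx f(\vec v)$ with a Boolean combination of equations and colour atoms on variables. So it suffices to find finitely many sequences of witness terms for $\exists\vec y.\,\psi(\vec x,\vec y)$, where $\vec y$ includes $y$. Let $r=2^{|\vec x|+|\vec y|}$.

The *profile* of a value $\vec a$ for $\vec x$ records

- the root symbols of the values of all selector terms of depth at most $(r+1)d$,
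- which equations $\sigma\approx q(\vec\sigma)$ hold, where $\sigma,\vec\sigma$ are selector terms of depth at most $rd$, and $q$ is a small term, a variable or a member of some $P_m$, and
- the views of all tuples formed by values of selector terms of depth at most $rd$.

There are finitely many profiles. Fix one, and let $\vec a$ have this profile and satisfy $\psi(\vec a,\vec b)$. We extract witness terms from this solution.

*Step 1: chains.* Each block $Y_0$ of terms from $\vec a,\vec b$ starts a *chain* $Y_0,Y_1,\dots$, in which $Y_{i+1}$ is the parent of $Y_i$. The chain ends in a primitive block or in $\emptyset$. There are at most $r$ chains. The *inner terms* of link $i$ are the subterms of members of $Y_i$ that lie in $\mathrm{top}(Y_{i+1})$. Their heights are above $h(Y_{i+1})$ and at most $h(Y_i)$.

Let $E$ initially be the set of large terms in $\vec a$. As long as some chain that has not been cut has an inner term in $E$, choose a highest such term $b$, say in link $i$. Cut this chain after $Y_{i+1}$, and add the members of $Y_{i+1}$ to $E$. They are subterms of $b$ at depth at most $d$. From now on, chains are taken in their cut form. Two properties hold at the end.

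- **(a)** Each member of $E$ is the value at $\vec a$ of a selector term of depth at most $rd$.
- **(b)** If an inner term of a link lies in $E$, then this is the last link of a cut chain, and the last block of that chain is contained in $E$.

Property (a) holds because each chain is cut at most once. For (b), consider a chain that is cut because of $b$. The inner terms of its earlier links are higher than $b$, so they are not in $E$ at that moment. All terms added from then on are lower than $b$.

*Step 2: the witness terms.* For a ground term $b$, define a term $\theta(b)$ in $\vec x$ by recursion.

- If $b\in E$, let $\theta(b)$ be a selector term as in (a).
- If $b=f(b_1,\dots,b_n)$ is an inner term outside $E$, let $\theta(b)=f(\theta(b_1),\dots,\theta(b_n))$.
- Otherwise let $\theta(b)=b$.

Let $\vec a'$ have the fixed profile, and write $b'$ for the value of $\theta(b)$ at $\vec a'$. The map $b\mapsto b'$ fixes all small terms. By the profile, it sends $\vec a$ to $\vec a'$.

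If $b=p(\vec z)$ is an inner term of a link whose lower block is enumerated by $\vec z$, then

$$b'=p(\vec z').\tag{1}$$

For $b\notin E$, this follows by induction on $p$. For $b\in E$, it follows from (b) and the profile. Every large term in $\vec a,\vec b$ is an inner term of the chain of its singleton. So by (1), the map preserves the flat equations of $\psi$.

Call $\vec a'$ *degenerate* for $\theta$ in either of two cases.

- The map identifies two distinct terms among the small terms, the members of blocks in chains, and the inner terms.
- The image of a primitive last block of an uncut chain is an instance of a sequence $\vec q$ of variables and members of some $P_m$ that contains a pattern.

At $\vec a$ the map is the ident, so $\vec a$ is not degenerate, by (P2).

*Step 3: non-degenerate values.* Let $\vec a'$ not be degenerate. Then blocks of chains are mapped to blocks of the same size. We show by induction on height that each block $Y$ of a chain has the same view as its image.

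For $Y=\emptyset$ this is trivial. For the last block of a cut chain, it is part of the profile. If $Y$ is followed in its chain by its parent $Z$, then by (1) and Lemma 3.3(3) the image of $Z$ is the parent of the image of $Y$, by the same patterns. The situations agree by induction, so the views agree by determinism.

It remains to consider a primitive last block $Y$ of an uncut chain. Its image is primitive too. Each $b\in Y$ has the same colour as $b'$. For $b\in E$ this follows from the profile. For an inner term it follows from (1) and the induction hypothesis. In all other cases $b'=b$. So again the situations agree, and hence the views.

The map thus preserves all equations and colour atoms on variables, and their negations. Therefore $\psi(\vec a',\vec b')$ holds.

*Step 4: finiteness.* Regard the selector terms of depth at most $(r+1)d$ as unknowns. Among the values with the fixed profile, degeneracy for $\theta$ is described by an algebraic set $Z_\theta$ in these unknowns.

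Indeed, an identification is a single equation. To match an image against $\vec q$, unfold each selector term in it $d$ times, using the root symbols in the profile. The match then either fails on a symbol, or amounts to equations for the repeated variables and the small subterms of $\vec q$.

The unknowns do not depend on the solution from which $\theta$ was extracted. Consider all $\theta$ extracted from solutions with the fixed profile. By Lemma 5.1, finitely many of them, $\theta_1,\dots,\theta_k$, satisfy $\bigcap_iZ_{\theta_i}=\bigcap_\theta Z_\theta$. If $\vec a$ has this profile and satisfies $\exists\vec y.\,\psi$, then it is not degenerate for its own $\theta$. So it is not degenerate for some $\theta_i$, and by Step 3 the terms of $\theta_i$ are witnesses at $\vec a$. ∎

The proof of Lemma 5.2 does not compute the terms. Theorem 3.7 lets us recognise them.

**Theorem 5.3.** *Given a deterministic non-blocking rule set with colouring $\chi$, the first-order theory of $\mathcal T_\chi$ is decidable, uniformly in the rule set.*

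*Proof.* To eliminate an innermost quantifier $\exists y.\,\varphi(\vec x,y)$, enumerate all finite sets of terms. For each set, decide the universal sentence displayed in Lemma 5.2. By that lemma the search succeeds, and then $\exists y.\,\varphi$ is equivalent to $\bigvee_i\varphi(\vec x,t_i(\vec x))$. Repeating this yields a quantifier-free sentence, which Theorem 3.7 decides. ∎

### 5.2 Reasoning about $\mathcal I_N$

**Proposition 5.4.** *For a finite satisfiable Horn set $N\subseteq\mathrm S^+$, one can compute a deterministic non-blocking rule set whose colouring is $\mathcal I_N$.*

*Proof.* Clauses with empty succedent do not affect $\mathcal I_N$, so we drop them. We use the notation of Section 4.1. For a set $H$ of atoms, let $\mathrm{cl}(H)$ be the set of atoms entailed by $N\cup H$, with variables read as fresh constants. Membership is decidable by Proposition 4.1. We prescribe the view

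- $\mathrm{cl}(\emptyset)\cap At_0$ for the empty tuple,
- $\mathrm{cl}(H)\cap At_m$ in a primitive situation whose colours consist of the atoms $H$, and
- $\{B\in At_m\mid B(\vec q)\in\mathrm{cl}(V)\}$ in a derived situation $(V,\vec q)$.

The rule set permits the prescribed view whenever it extends the situation.

Every prescribed view is the preimage of a model of $N$ under a substitution. So it is valid, and it is *stable*, meaning that $\mathrm{cl}(V)\cap At_m=V$. By induction on the steps, every atom made true at a stage holds in $\mathcal I_N$.

We check that the construction never blocks. In a derived situation, the prescribed view extends $(V,\vec q)$ because $V$ is stable.

Now let $\vec a$ be a ready primitive tuple, and let $B\in\mathrm{cl}(H)$ have $x_i$ as its only non-small argument. Substitute $a_j$ for each $x_j$ with $j\ne i$. This turns all atoms of $H$ outside the colour of $a_i$ into consequences of $N$. So $B$ follows from $N$ and the colour of $a_i$ alone. That colour is part of a stable view, so it contains $B$. Likewise, a ground atom in $\mathrm{cl}(H)$ follows from $N$. If its arguments are small, it therefore belongs to the colour of the empty tuple. Hence the prescribed view extends the situation.

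The resulting colouring has only valid views, so it is a model of $N$. It is contained in $\mathcal I_N$, and therefore equal to $\mathcal I_N$. ∎

**Proposition 5.5.** *For a finite satisfiable guarded Horn set $N$, one can compute a deterministic non-blocking rule set with colouring $\chi$, and first-order definitions of an isomorphic copy of $\mathcal I_N$ in $\mathcal T_\chi$.*

*Proof.* Identify the constants that $N$ proves equal, so that $\mathcal I_N$ is separated. We use the notation of Section 4.2, with no new constants. For a set $H$ of predicative atoms over $S\cup\{x_1,\dots,x_m\}$, let $D^m_H$ consist of the equations and atoms over $S\cup\{x_1,\dots,x_m\}\cup P_m$ entailed by $N\cup H$, again with variables read as constants. All these consequences are computable by Theorem 4.4.

Suppose $H$ is the base of a diagram realised in a separated model of $N$. The minimal model of $N\cup H$ maps homomorphically into that model. Hence $D^m_H$ is itself a diagram realised in a separated model, and its base is $H$.

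The diagram $D^0_\emptyset$ is realised in $\mathcal I_N$. If all its classes contain constants, no elements arise and (G3) is never used. Otherwise $\mathcal I_N$ has an element that is not the value of a constant. The minimal model of $N$ over $\Sigma\cup\{x_1\}$ maps to $\mathcal I_N$ by sending $x_1$ to that element. So $D^1_\emptyset$ is also realised in a separated model, and it agrees with $D^0_\emptyset$ on $S$.

Start from these one or two diagrams, and repeatedly add $D^m_H$ for every base $H$ that closedness requires. This gives a closed set $\Delta$. Resolve the choices of $R_\Delta$ as follows. In (G2), take $D^m_H$ for the required base $H$. In (G3), make every term an element with diagram $D^1_\emptyset$. The resulting rule set is deterministic and non-blocking.

By induction on the steps, $N$ entails all equations and atoms in the diagram of a live tuple, instantiated at that tuple. Hence $N$ proves every ground term equal to its value in $\mathcal M_\chi$, and it entails every ground atom true in $\mathcal M_\chi$. By Lemma 4.3, $\mathcal M_\chi$ is a Herbrand model of $N$. So it is isomorphic to $\mathcal I_N$.

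The domain, functions and predicates of $\mathcal M_\chi$ were defined by finite case distinctions on equalities and colours. These are first-order definitions in $\mathcal T_\chi$. ∎

Theorem B follows from Theorem 5.3 and Propositions 5.4 and 5.5. It has a consequence for fixed domains.

**Corollary 5.6.** *For $N$ as in Theorem B, $N\models_\Sigma\Phi$ is decidable for all sentences $\Phi$ built from atoms and equations by $\wedge,\vee,\forall,\exists$.*

*Proof.* Every Herbrand model of $N$ is a surjective homomorphic image of $\mathcal I_N$, and such maps preserve these sentences. So $N\models_\Sigma\Phi$ iff $N\models_{Ind}\Phi$. ∎

## 6 Conclusion

We have shown that S⁺ and the guarded clauses with equality remain decidable when existential variables must range over the given Herbrand domain. For their Horn parts, the minimal model has a decidable first-order theory.

The closest precedent for Theorem A is the decidability of set constraints with negation [Gilleron et al. 1993; Charatonik and Pacholski 1994; Aiken et al. 1995]. Under the translation of Bachmair et al. [1993a], this is a case of Proposition 4.1 with unary predicates and terms of depth one. The idea of counting the terms of each kind by polynomials is due to Aiken et al. With predicates of higher arity and nested terms, an argument tuple may already be constrained by the way its members were built. The separation into derived and primitive blocks is what restores monotonicity. Charatonik and Pacholski [2010] also decide set constraints with projections. These need existential quantifiers below universal ones, so their result and ours are incomparable.

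Terms that contain all variables of a clause are central to the resolution procedures of Fermüller et al. [1993]. Seidl and Verma [2008] use a related decomposition of one-variable terms. The construction in Section 4.2 adapts the unravelling of guarded structures [Andréka et al. 1998; Grädel 1999], so that it keeps track of which elements are generated.

Decidable first-order theories were known for free term algebras [Mal'cev 1971], for their expansions by regular predicates [Comon and Delor 1994], and for their quotients by ground equations [Comon 1993; Jia et al. 2026]. Theorem B contains these cases for finite signatures, since tree automata are Horn sets in S⁺ and flattened ground equations are guarded. It is incomparable with the results on shallow theories [Comon et al. 1994] and Catalog [Nieuwenhuis 1998], which allow unguarded equations. It is also incomparable with the procedures of Horbach and Weidenbach [2009a; 2009b], which decide restricted quantifier prefixes for other classes. Query answering for guarded rules usually relies on bounded treewidth [Calì et al. 2013]. That tool is not available here, because the graph of a free binary function symbol has unbounded treewidth.

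Our proofs do not use the calculus of Horbach and Weidenbach [2010]. Its completeness theorem needs a proviso for non-linear constraints. Over $\{a,b\}$, the set consisting of $\to b\approx a$ and $u\approx x,v\approx x\,\|\,\Box$ is saturated, and the constraint of its empty clause does not cover $(a,b)$. Yet the set has no Herbrand model.

None of the three conditions defining S⁺ can simply be dropped from Theorem A, because ordinary satisfiability then becomes undecidable. Equations give the Gödel class with equality [Goldfarb 1984]. Terms that omit variables allow clauses such as $P(x,y)\to Q(s(x),y)$, which simulate counter machines. Unrestricted atoms give the prefix class $\forall\forall\forall\exists$ [Börger et al. 1997].

Several questions remain. We have not determined the exact complexity in Theorem A, and we give no complexity bound for Theorem B. The flat clauses of the monadic class with equality [Bachmair et al. 1993b] are not covered, since their terms may contain only a prefix of the variables. Nor do we treat the ordering-dependent minimal models of saturated non-Horn sets.
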